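# On the Convergence of Robust Adversarial Reinforcement Learning: A Short Proof for Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust adversarial reinforcement learning trains a controller against a worst-case disturbance. For linear quadratic systems, Zhang, Hu and Başar (2020) proved that a double-loop natural policy gradient method preserves robust stability and converges to the equilibrium gain at rate $O(1/N)$. We give a short, self-contained proof for the same initializations and stepsizes. The main step shows that a weighted harmonic mean of the current and optimal value matrices bounds the value of the next iterate. The argument uses only monotone iteration, completion of squares, and convexity of the stage cost. It also gives an explicit linear rate from the first iteration.

## 1 Introduction

A controller trained in simulation has to work on a plant that differs from the simulator. *Robust adversarial reinforcement learning* (RARL) [2] prepares for this by training against an opponent that injects disturbances. Zhang, Hu and Başar [1] studied RARL on *linear quadratic* (LQ) systems. Their main result [1, Theorem 4.2] concerns a double-loop method, in which the controller takes one natural policy gradient (NPG) step after each best response of the opponent. From any robustly stabilizing gain, this method converges to the Nash equilibrium gain at rate $O(1/N)$.

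A proof has two obstacles to overcome. The cost can stay finite at the boundary of the robustly stabilizing set, so descent alone does not keep the iterates feasible. Also, the Riccati equation of the game can have several positive semidefinite solutions, so a vanishing natural gradient does not by itself identify the limit. Our contributions are the following:

- We prove the theorem from first principles. The proof needs no Bounded Real Lemma, perturbation of matrix inequalities, cost difference lemma, or classification of stationary points.
- The inequality that identifies the limit also shows that the optimality gap contracts by an explicit factor at every step, in the semidefinite order. To our knowledge, this bound is new.

**Related work.** Global guarantees for policy gradient methods were established for the LQ regulator in [3], and for zero-sum LQ games, with a projection, in [4]. The proofs closest to ours are the projection-free ones in [1, 5, 6], which give global sublinear and local linear rates for NPG. We compare with them in Remark B.1. A global linear rate is known for the Newton outer update [7], and last-iterate guarantees are known for finite-horizon games [8]. Recently, Lee [9] used monotonicity of the Riccati map to analyze a different, single-loop method. Pai et al. [10] used convex lifting to show that stationary points of continuous-time mixed $\mathcal H_2/\mathcal H_\infty$ design are globally optimal.

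Our ingredients are classical. Value iteration from zero is standard for LQ games [12]. The descent estimate in Lemma 3.2 appears in [1, 5], and its eigenvector argument is of the kind used in policy iteration and Riccati comparison theorems [13, 14]. The variational formula for the harmonic mean comes from Anderson and Duffin [15]. Averaging inverse value matrices reflects the usual convex parameterization of state feedback, used for policy optimization in [10, 11]. Finally, comparing a gradient step with a point on the segment toward the optimum is a device from convex optimization [16]. Our contribution is to combine the last three ideas into a Riccati inequality for the next NPG iterate.

## 2 Preliminaries

We write $|x|_P^2=x^\top Px$ and $A_K=A-BK$. Inequalities between symmetric matrices refer to the semidefinite order, and $\|\cdot\|$ is the spectral norm.

### 2.1 The LQ RARL Model

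The dynamics are

$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad \Sigma_0:=\mathbb E[x_0x_0^\top]>0. \tag{2.1}$$

The controller minimizes, and the adversary maximizes, $\mathbb E\sum_{t\ge0}\big(\ell(x_t,u_t)-|w_t|_{R^w}^2\big)$, where

$$\ell(x,u):=|x|_Q^2+|u|_{R^u}^2,\qquad Q,R^u,R^w>0.$$

Let $u_t=-Kx_t$ and $w_t=-Lx_t$, and suppose $F=A_K-CL$ has spectral radius $\rho(F)<1$. The cost is then $\mathcal C(K,L)=\operatorname{Tr}(P_{K,L}\Sigma_0)$, where

$$P_{K,L}=Q+K^\top R^uK-L^\top R^wL+F^\top P_{K,L}F. \tag{2.2}$$

The state correlation matrix is $\Sigma_{K,L}=\sum_{t\ge0}F^t\Sigma_0(F^\top)^t$.

### 2.2 Riccati Maps and Robust Stability

Let $\mathcal P:=\{P\ge0: R^w-C^\top PC>0\}$. Note that $0\le S\le P\in\mathcal P$ implies $S\in\mathcal P$. For $P\in\mathcal P$, set

$$\widetilde P:=P+PC(R^w-C^\top PC)^{-1}C^\top P,\qquad H_P:=R^u+B^\top\widetilde PB.$$

Completing the square in $w$ gives

$$|y|_{\widetilde P}^2=\max_w\big\{|y+Cw|_P^2-|w|_{R^w}^2\big\}, \tag{2.3}$$

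with unique maximizer $w=(R^w-C^\top PC)^{-1}C^\top Py$. Define the one-step cost $J_P$ and the symmetric matrices $T_K(P)$ and $T(P)$ by

$$
\begin{gathered}
J_P(x,u):=\ell(x,u)+|Ax+Bu|_{\widetilde P}^2,\\
|x|_{T_K(P)}^2:=J_P(x,-Kx),\qquad |x|_{T(P)}^2:=\min_uJ_P(x,u).
\end{gathered}
$$

The matrices $\widetilde P$, $H_P$, $T_K(P)$ and $T(P)$ are continuous in $P\in\mathcal P$. By (2.3), they are also *monotone* in $P$.

The equation $P=T_K(P)$ reads $P=Q+K^\top R^uK+A_K^\top\widetilde PA_K$, which is [1, (3.1)]. The equation $P=T(P)$ is the game Riccati equation [1, (A.4)], written with $w$ eliminated before $u$.

**Definition 2.1** (Robust Stability [1, Definition 3.3]). A gain $K$ is *robustly stabilizing* if $\rho(A_K)<1$ and $T_K$ has a least fixed point $P_K$ in $\mathcal P$.

Let $P^*$ be the least fixed point of $T$ in $\mathcal P$. The equilibrium gain of [1, (A.6)] is $K^*:=H_{P^*}^{-1}B^\top\widetilde{P^*}A$. Completing the square in $u$ gives

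$$J_{P^*}(x,u)=|x|_{P^*}^2+|u+K^*x|_{H_{P^*}}^2. \tag{2.4}$$

The existence of $P^*$ is assumed in [1]. Here it follows from the next lemma, proved in §B.1, as soon as some gain is robustly stabilizing.

**Lemma 2.2** (Comparison). Suppose $S\in\mathcal P$ and $T_K(S)\le S$. Then $K$ is robustly stabilizing, $P^*$ exists, and $P^*\le P_K\le S$.

## 3 Algorithm and Theory

### 3.1 The Double-Loop Algorithm

For a robustly stabilizing $K$, put

$$
\begin{gathered}
L(K):=-(R^w-C^\top P_KC)^{-1}C^\top P_KA_K,\qquad F_K:=A_K-CL(K),\\
E_K:=R^uK-B^\top\widetilde P_KA_K.
\end{gathered}
$$

As in [1, Theorem 4.2], the inner loop is solved exactly and returns the best response $L(K_n)$. The outer loop is

$$K_{n+1}=K_n-\eta\,\nabla_K\mathcal C(K_n,L(K_n))\,\Sigma_{K_n,L(K_n)}^{-1}. \tag{3.1}$$

A routine calculation, included in §A, turns this into

$$K_{n+1}=K_n-2\eta E_{K_n}. \tag{3.2}$$

**Remark 3.1** (Boundary Gains). The form (3.1) presupposes $\rho(F_{K_n})<1$, since otherwise the correlation matrix diverges. In [1] this is treated as a consequence of Definition 2.1, but it can fail on the boundary. For example, $A=1/2$, $B=C=Q=R^u=1$, $R^w=4$ and $K=0$ give $P_K=2$ and $F_K=1$. We therefore analyze (3.2) under Definition 2.1 alone, and also prove that $\rho(F_K)<1$ is preserved. The results thus hold whether or not this strict condition is counted as part of robust stability.

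### 3.2 Outer Loop Analysis

We begin with a single step.

**Lemma 3.2** (Descent and Robust Stability). Let $K$ be robustly stabilizing, let $0<\eta\le1/(2\|H_{P_K}\|)$, and set $K'=K-2\eta E_K$. Then, for all $x$ and $u$,

$$J_{P_K}(x,u)\le|x|_{P_K}^2-2\eta|E_Kx|^2+\frac1{2\eta}|u+K'x|^2. \tag{3.3}$$

The gain $K'$ is robustly stabilizing, and $P_{K'}\le P_K-2\eta E_K^\top E_K$. If $\rho(F_K)<1$, then $\rho(F_{K'})<1$.

**Theorem 3.3.** Let $K_0$ be robustly stabilizing, and let $0<\eta\le1/(2\|R^u+B^\top\widetilde P_{K_0}B\|)$. Set

$$\kappa:=\frac{\eta\,\lambda_{\min}(Q)\,\lambda_{\min}(R^u)}{\|P_{K_0}\|}\in(0,1/2].$$

Then every iterate of (3.2) is robustly stabilizing, and for every $N\ge0$,

$$\frac1{N+1}\sum_{n=0}^N\|E_{K_n}\|_F^2\le\frac{\operatorname{Tr}(P_{K_0}-P^*)}{2\eta(N+1)}, \tag{3.4}$$

$$(K_N-K^*)^\top R^u(K_N-K^*)\le P_{K_N}-P^*\le(1-\kappa)^N(P_{K_0}-P^*). \tag{3.5}$$

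If $\rho(F_{K_0})<1$, then $\rho(F_{K_n})<1$ for all $n$, so (3.1) is defined at every step and agrees with (3.2).

Inequality (3.4) is the $O(1/N)$ guarantee of [1, Theorem 4.2 and §B.2], with a smaller constant. Inequality (3.5) gives $K_N\to K^*$, with geometric convergence of both the gain and the value.

**Remark 3.4** (Idea of the Proof). Write the state as an average of two copies, with weights $1-\kappa$ and $\kappa$, driven by the same disturbance. The second copy plays $K^*$. The first plays whatever input makes the average agree with $K_{n+1}$. By (3.3), this adjustment costs a term of order $\kappa^2$. Convexity of $\ell$ saves a term of order $\kappa$, which covers that cost when $\kappa$ is small. The full proof is in §B.3.

## 4 Concluding Remarks

Stability and convergence of the outer loop both follow from the test $T_{K_{n+1}}(S)\le S$. Taking $S=P_{K_n}$ gives robust stability and the $O(1/N)$ bound. Taking $S$ to be a harmonic mean of $P_{K_n}$ and $P^*$ gives linear convergence to the equilibrium. It would be interesting to extend the argument to inexact inner loops and to singular $Q$.

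# Supplementary Materials

## A Detailed Background

We verify the standard passage from (3.1) to (3.2); see also [3, 4]. Let $K$ be robustly stabilizing with $\rho(F_K)<1$, and write $P=P_K$.

Take any $L$ for which $F=A_K-CL$ has $\rho(F)<1$. Subtracting (2.2) from $P=T_K(P)$ and completing the square as in (2.3) gives

$$P-P_{K,L}=F^\top(P-P_{K,L})F+(L-L(K))^\top(R^w-C^\top PC)(L-L(K)).$$

Hence $P_{K,L}\le P$, with equality exactly when $L=L(K)$. Since $\Sigma_0>0$, the gain $L(K)$ is the unique best response among stabilizing $L$.

Now fix $L=L(K)$ and differentiate (2.2) with respect to $K$ in a direction $V$. Since $PF_K=\widetilde PA_K$, the derivative $\dot P$ satisfies

$$\dot P=F_K^\top\dot PF_K+V^\top E_K+E_K^\top V.$$

Thus $\operatorname{Tr}(\dot P\Sigma_0)=2\operatorname{Tr}(V^\top E_K\Sigma_{K,L(K)})$. This says that $\nabla_K\mathcal C(K,L(K))=2E_K\Sigma_{K,L(K)}$, as required.

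## B Proofs

### B.1 Proof of Lemma 2.2

Let $\Phi$ be either $T_K$ or $T$, and suppose $\Phi(Z)\le Z$ for some $Z\in\mathcal P$. By monotonicity,

$$0\le\Phi(0)\le\Phi^2(0)\le\dots\le Z.$$

The limit of this sequence lies in $\mathcal P$, is a fixed point by continuity, and does not depend on $Z$. Every fixed point can serve as $Z$, so the limit is the least one.

Taking $(\Phi,Z)=(T_K,S)$ shows that $P_K$ exists and $P_K\le S$. Since $T(P_K)\le T_K(P_K)=P_K$, we may then take $(\Phi,Z)=(T,P_K)$, so $P^*$ exists and $P^*\le P_K$. Finally, $S\ge T_K(S)\ge Q+A_K^\top SA_K$ with $Q>0$, which gives $\rho(A_K)<1$. $\square$

### B.2 Proof of Lemma 3.2

Write $P=P_K$ and $E=E_K$.

**Step 1: Descent.** Put $h=u+Kx$. Expanding $J_P$ and using $T_K(P)=P$, we get

$$J_P(x,u)=|x|_P^2-2h^\top Ex+|h|_{H_P}^2\le|x|_P^2-2h^\top Ex+\frac1{2\eta}|h|^2.$$

This is (3.3), because $u+K'x=h-2\eta Ex$. Setting $u=-K'x$ gives

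$$T_{K'}(P)\le P-2\eta E^\top E. \tag{B.1}$$

By Lemma 2.2, $K'$ is robustly stabilizing and $P':=P_{K'}\le P$. Therefore $P'=T_{K'}(P')\le T_{K'}(P)\le P-2\eta E^\top E$.

**Step 2: Stability under the best response.** Suppose $F_{K'}v=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$. We extend quadratic forms to complex vectors using conjugate transposes.

Let $y=A_{K'}v$ and $w=-L(K')v$, so that $y+Cw=\lambda v$. In (2.3), this $w$ is the maximizer for $P'$ and a candidate for $P$. With $\Delta=P-P'\ge0$, inequality (B.1) and then (2.3) give

$$|v|_\Delta^2\ \ge\ 2\eta|Ev|^2+|y|_{\widetilde P}^2-|y|_{\widetilde{P'}}^2\ \ge\ 2\eta|Ev|^2+|\lambda|^2|v|_\Delta^2 .$$

Since $|\lambda|\ge1$, both inequalities are equalities and $Ev=0$. From $Ev=0$ we get $y=A_Kv$. The second equality says that $w$ is also the maximizer for $P$, so $w=-L(K)v$. Hence $F_Kv=\lambda v$, and $\rho(F_K)\ge1$. $\square$

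### B.3 Proof of Theorem 3.3

Write $P_n=P_{K_n}$, $r=\lambda_{\min}(R^u)$ and $\beta=\|P_0\|/\lambda_{\min}(Q)$. Then $Q\le P_0\le\beta Q$ and $\kappa=\eta r/\beta$. Since $\beta\ge1$ and $2\eta r\le2\eta\|H_{P_0}\|\le1$, we have $\kappa\le1/2$.

**Step 1: The sublinear bound.** If $P_n\le P_0$, then $H_{P_n}\le H_{P_0}$, so Lemma 3.2 applies to $K_n$ and gives

$$P_{n+1}\le P_n-2\eta E_{K_n}^\top E_{K_n}.$$

By induction, the lemma applies at every step, which proves both stability claims. Summing traces and using $P_{N+1}\ge P^*$ proves (3.4).

**Step 2: Contraction.** Fix $n$, and write $P=P_n$ and $K'=K_{n+1}$. Both $P$ and $P^*$ are at least $Q>0$, so we can define

$$S:=\big((1-\kappa)P^{-1}+\kappa(P^*)^{-1}\big)^{-1}.$$

This matrix satisfies

$$|x|_S^2=\min\big\{(1-\kappa)|x_1|_P^2+\kappa|x_2|_{P^*}^2\ :\ (1-\kappa)x_1+\kappa x_2=x\big\}, \tag{B.2}$$

since the Lagrange conditions give $Px_1=P^*x_2=Sx$. The choice $x_1=x_2=x$ shows that $S\le(1-\kappa)P+\kappa P^*\le P$. In particular, $S\in\mathcal P$. We claim that $T_{K'}(S)\le S$.

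Fix $x$, and let $x_1,x_2$ attain the minimum in (B.2). Define $u$, $u_2$ and $u_1$ by

$$u=-K'x,\qquad u_2=-K^*x_2,\qquad (1-\kappa)u_1+\kappa u_2=u,$$

and put $\xi=x_1-x_2$ and $\nu=u_1-u_2$.

For every $w$, the vector $Ax+Bu+Cw$ is the average of the vectors $Ax_i+Bu_i+Cw$ with weights $1-\kappa$ and $\kappa$. Apply (B.2) to this splitting, subtract $|w|_{R^w}^2$, and maximize over $w$. By (2.3),

$$|Ax+Bu|_{\widetilde S}^2\le(1-\kappa)|Ax_1+Bu_1|_{\widetilde P}^2+\kappa|Ax_2+Bu_2|_{\widetilde{P^*}}^2.$$

As $\ell$ is a quadratic form,

$$\ell(x,u)=(1-\kappa)\ell(x_1,u_1)+\kappa\ell(x_2,u_2)-\kappa(1-\kappa)\ell(\xi,\nu).$$

Add these two relations. Since $J_{P^*}(x_2,u_2)=|x_2|_{P^*}^2$ by (2.4), we obtain

$$J_S(x,u)\le(1-\kappa)\big[J_P(x_1,u_1)-\kappa\ell(\xi,\nu)\big]+\kappa|x_2|_{P^*}^2. \tag{B.3}$$

It remains to bound the bracket. We have $x_1=x+\kappa\xi$ and $u_1=u+\kappa\nu$, so $u_1+K'x_1=\kappa(\nu+K'\xi)$. Also, $K'^\top R^uK'\le P_{n+1}\le P_0\le\beta Q$, which gives

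$$r\,|\nu+K'\xi|^2\le2|\nu|_{R^u}^2+2|K'\xi|_{R^u}^2\le2\beta\,\ell(\xi,\nu).$$

By (3.3) and the choice of $\kappa$,

$$J_P(x_1,u_1)\le|x_1|_P^2+\frac{\kappa^2}{2\eta}\cdot\frac{2\beta}{r}\,\ell(\xi,\nu)=|x_1|_P^2+\kappa\ell(\xi,\nu).$$

Substituting into (B.3) yields

$$J_S(x,-K'x)\le(1-\kappa)|x_1|_P^2+\kappa|x_2|_{P^*}^2=|x|_S^2,$$

which proves the claim. Lemma 2.2 now gives

$$P_{n+1}\le S\le(1-\kappa)P_n+\kappa P^*.$$

Subtracting $P^*$ and iterating proves the right inequality in (3.5).

**Step 3: The gains.** By monotonicity and (2.4),

$$P_N=T_{K_N}(P_N)\ge T_{K_N}(P^*)=P^*+(K_N-K^*)^\top H_{P^*}(K_N-K^*).$$

Since $H_{P^*}\ge R^u$, the left inequality in (3.5) follows. $\square$

**Remark B.1** (Comparison with Earlier Proofs). The proof in [1], following [5], establishes a non-strict matrix inequality, perturbs it into a strict one using a Lyapunov equation, and invokes the Bounded Real Lemma. It then imports a cost difference lemma to obtain descent, and a characterization of stationary points to identify the limit. The analysis in [6] draws on the existence theory of indefinite Riccati equations and on uniqueness among almost stabilizing solutions. Here §B.1 and §B.2 handle feasibility and descent directly. Step 2 of §B.3 replaces both the identification of the limit and the separate local analysis previously used for a linear rate. None of our proofs relies on a cited result.
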